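# When the Simulator Cannot Be Bypassed: A Threshold at $T^{3/4}$ for Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial linear contextual bandits, the action sets are i.i.d. and the loss vectors are arbitrary. Liu, Wei and Zimmert (2023) showed that the worst-case regret $\widetilde\Theta(d\sqrt T)$ can be reached without a simulator of contexts. We ask whether the simulator can also be removed from guarantees that do not depend on the dimension, and we find a sharp threshold.

Consider all context distributions on which a learner who knows the distribution can guarantee regret $T^\alpha$ at every horizon. If $\alpha<3/4$, a single simulator-free algorithm has regret $\widetilde O(T^{9/10})$ on all of them, in every dimension. If $\alpha>3/4$, then at every horizon, every simulator-free algorithm has regret $\Omega(T)$ on one of them. This holds even with a fixed loss vector and noiseless feedback.

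We also find the minimax regret with any number of simulator calls, up to logarithmic factors, when the mean actions of all policies lie near a low-dimensional affine subspace.

## 1 Introduction

A linear contextual bandit presents the learner with a new set of feature vectors in each round. The learner picks one and sees only its loss, which is linear in the features. In the adversarial version, introduced by Neu and Olkhovskaya (2020), the sets are drawn independently from a distribution $D$ and the loss vector may change in every round.

The first algorithms with $\sqrt T$ regret either knew $D$ or drew free samples from a *simulator* of it (Neu and Olkhovskaya, 2020; Dai et al., 2023). Liu et al. (2023) removed this assumption. They obtained $\widetilde O(d^2\sqrt T)$ regret efficiently for small action sets, and $O(d\sqrt{T\log T})$ regret with unbounded computation. The second bound is nearly optimal even when $D$ is known. Thus a simulator has almost no statistical value on the hardest distributions in $\mathbb R^d$.

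Many distributions are much easier than the hardest ones. For example, all policies may have nearly the same mean action outside a few directions. A learner with a simulator can find these directions, after which its regret does not depend on $d$. The strongest form of the result of Liu et al. would be an algorithm that gains this advantage from the observed contexts alone.

We show that no such algorithm exists, and we locate the point at which it becomes impossible. Let $R_T(D)$ be the minimax regret when $D$ is known.

- **A threshold at $T^{3/4}$ (Theorem 14).** Consider the distributions with $R_T(D)\le T^\alpha$ for all $T$. With a simulator, they admit sublinear dimension-free regret for every $\alpha<1$. Without one, they do so if $\alpha<3/4$, and the minimax regret is linear if $\alpha>3/4$. No other assumption on the distributions is made.
- **The value of $n$ simulator calls (Theorem 9).** Suppose that the mean actions vary by at most $\rho$ outside an unknown $k$-dimensional subspace. Up to logarithmic factors, the minimax regret is
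$$\min\Big\{T,\ \ d\sqrt T,\ \ k\sqrt T+\rho T+T\Big(\frac{\rho^2d}{n+T}\Big)^{1/3}\Big\}.$$
- **An all-or-nothing transition (Theorem 10).** Suppose that this variation is at most $k^{-s}$ for every $k$. Losing the simulator costs at most logarithmic factors if $s>1/2$. It makes the regret linear if $s<1/2$.

The two sides of the threshold meet at one quantity, the mean Gaussian width of the action sets. When it is large, the one useful direction can be hidden among decoys that recur in the sample by chance. When it is bounded, the useful directions can be estimated at a dimension-free rate. The main step is to show that regret $T^\alpha$ with $\alpha<3/4$ forces this width to be bounded. That step rests on the fact that $T$ rounds of binary feedback reveal only $O(\sqrt T)$ nats about a loss vector of norm at most $1/2$.

**Table 1.** Minimax regret up to logarithmic factors. The widths $w_k$ are given in Definition 1. The first two rows are capped at $\min\{T,d\sqrt T\}$. The last two rows range over all dimensions.

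| Context distributions | With a simulator | Without a simulator | Reference |
|---|---|---|---|
| All, in $\mathbb R^d$ | $d\sqrt T$ | $d\sqrt T$ | Liu et al. (2023) |
| $w_k\le\rho$, in $\mathbb R^d$ | $k\sqrt T+\rho T$ | $k\sqrt T+\rho T+d^{1/3}(\rho T)^{2/3}$ | Theorem 9 |
| $w_k\le k^{-s}$ for all $k$ | $T^{\frac{s+2}{2s+2}}$ | The same if $s>\frac12$; $T$ if $s<\frac12$ | Theorem 10 |
| $R_T\le T^\alpha$ for all $T$ | At most $T^{\frac{3-\alpha}{4-2\alpha}}$ | The same bound if $\alpha<\frac34$; $T$ if $\alpha>\frac34$ | Theorem 14 |

### 1.1 Related work

**Contextual bandits with an unknown context distribution.** Schneider and Zimmert (2023) obtain near-optimal regret for sleeping bandits and cross-learning without knowing $D$. Hanna et al. (2023) reduce the stochastic problem to a linear bandit over estimated mean actions. Van Erven et al. (2025) give an oracle-efficient reduction of this kind for adversarial losses. The guarantees in these papers grow with the ambient dimension or the number of arms. Our algorithm uses the same reduction after it has selected a subspace. Neu et al. (2024) prove dimension-free bounds for kernel losses using a simulator. We know of no earlier lower bound that separates known from unknown $D$ in the adversarial linear model.

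**The value of unlabeled data.** In classification, a simulator corresponds to free unlabeled examples. Dudley et al. (1994) showed that a uniform metric entropy bound, which suffices when the marginal distribution is known, does not suffice when it is unknown. Darnstädt et al. (2013) and Golovnev et al. (2019) gave quantitative separations. We take from this work the idea of hiding one relevant object among decoys that agree with it on the sample. Random subsets of nearly orthogonal vectors were used by Feldman (2016) to defeat uniform convergence in convex optimization.

**Tools in the upper bounds.** We use offset symmetrization (Liang et al., 2015), regularized optimal design (Camilleri et al., 2021), and a bonus that cancels the bias of the loss estimator (Luo et al., 2021; Liu et al., 2023). The passage from low regret to a small set of policies follows the fractional covering argument of Chen et al. (2024). The potential in Lemma 12 is of the kind used in correlation rounding (Raghavendra and Tan, 2012).

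### 1.2 Computational Complexity

Our results are statistical. The lower bounds allow unlimited computation. Our algorithm enumerates a net of policies, as does the Linear EXP4 algorithm of Liu et al. (2023), and it is not efficient.

The instances with linear regret have exponentially many actions in $T$. Theorem 8 shows that this is necessary, up to logarithmic factors in the exponent.

## 2 Preliminaries

We use the model of Liu et al. (2023). Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $D$ be a distribution over nonempty compact subsets of $\mathbb B$. For $t=1,\dots,T$:

1. The adversary picks $y_t\in\mathbb B$ based on the past. Independently, a context $\mathcal A_t\sim D$ is drawn.
2. The learner sees $\mathcal A_t$ and picks $a_t\in\mathcal A_t$.
3. The learner sees a loss $\ell_t\in[-1,1]$ with conditional mean $\langle a_t,y_t\rangle$.

A policy $\pi$ maps each set $\mathcal A$ to a point of its convex hull. The regret is
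$$\mathrm{Reg}=\sup_\pi\ \mathbb E\sum_{t=1}^T\langle a_t-\pi(\mathcal A_t),y_t\rangle .$$
We write $R_T(D)$ for the minimax regret of learners who know $D$. An *$n$-sample learner* knows $d$ and $T$ and receives $n$ free samples from $D$ before the first round. It is *simulator-free* if $n=0$. In the lower bounds, it also knows the family from which $D$ is chosen.

**Notations.** The mean action of $\pi$ is $x(\pi)=\mathbb E_{\mathcal A\sim D}[\pi(\mathcal A)]$, and $\Omega\subset\mathbb B$ is the set of all mean actions. Let $\pi_y(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,y\rangle$, with ties broken lexicographically. Then $x(\pi_y)$ minimizes $\langle\cdot,y\rangle$ over $\Omega$.

The orthogonal projection onto a subspace $V$ is $P_V$, and $g$ is a standard Gaussian vector. For a positive semidefinite matrix $S$, let $\|z\|_S^2=z^\top Sz$. The letters $c,C$ denote positive universal constants. The notations $\widetilde O$ and $\widetilde\Theta$ in our results hide powers of $\log T$ and constants depending on the exponents $s$ and $\alpha$. They hide no dependence on $d$.

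**Definition 1.** Define the seminorm
$$\|y\|_D=\mathbb E_{\mathcal A\sim D}\max_{a,a'\in\mathcal A}\langle a-a',y\rangle=\max_{x,x'\in\Omega}\langle x-x',y\rangle\ \le\ 2\|y\|.$$
For a subspace $V$ and an integer $k$, let
$$\rho_D(V)=\max_{y\in\mathbb B\cap V^\perp}\|y\|_D,\qquad G_D(V)=\mathbb E\|P_{V^\perp}g\|_D,\qquad w_k(D)=\min_{\dim V\le k}\rho_D(V).$$

Thus $\|y\|_D$ is the difference between the worst and best expected losses under $y$. The quantities $\rho_D(V)$ and $G_D(V)$ measure it outside $V$, in the worst direction and in a Gaussian direction respectively. Note that $G_D(V)\le\sqrt d\,\rho_D(V)$.

## 3 Context Distributions with a Hidden Direction

### 3.1 The construction

Fix integers $d\ge2$ and $m\ge1$, and a probability $q\in(0,1]$. Set
$$M=4d^{6m},\qquad \mu=11\sqrt{m\ln d/d}.$$

**Lemma 2.** There are $v_1,\dots,v_M\in\{\pm d^{-1/2}\}^d$ such that, for every $y\in\mathbb B$, fewer than $d$ indices $i$ satisfy $|\langle v_i,y\rangle|>\mu$.

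The proof is in Appendix B. For $j\in[M]$, define $D_j$ as follows. With probability $1-q$, the context is $\{0\}$. Otherwise it is *active*. In that case we draw a uniformly random function $h:[M]\to[d^2]$ and an independent uniform index $I\in[d]$, and set
$$\mathcal A=\{\pm v_i:\ h(i)=h(j)\}\cup\{\pm e_I\}.$$

Every active context contains $v_j$. Any other index appears with probability only $d^{-2}$, so $v_j$ is the only important direction. However, there are so many indices that many of them appear in all of the first $m$ active contexts.

### 3.2 The regret when the distribution is known

**Lemma 3.** For every $j$, we have $w_1(D_j)\le4q\mu$. At every horizon $H$,
$$R_H(D_j)\le\min\Big\{4\sqrt{qH}+4q\mu H,\ \ 5\sqrt{dH\ln(3M)/q}\Big\}.$$

The first bound comes from playing only $\pm v_j$. The second comes from exponential weights on each context, with $e_I$ used for exploration. Both are proved in Appendix D.

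### 3.3 The regret when the distribution is unknown

**Theorem 4.** Let $m=\lfloor4q(n+T)\rfloor+1$, and suppose that $\mu\le1/2$. Every $n$-sample learner has $\mathrm{Reg}\ge qT/4$ on some $D_j$, with $y_t=-v_j$ and $\ell_t=\langle a_t,y_t\rangle$ in all rounds.

*Proof.* Draw the index $J$ uniformly from $[M]$. Let $\omega$ consist of the learner's random seed and, for each of the $n+T$ contexts, its activity indicator and its pair $(h,I)$. Then $\omega$ is independent of $J$. Let $B$ be the number of active contexts.

Fix $\omega$. The transcript under index $j$ is determined by the $B$ hash values $h(j)$ and the losses in the active rounds. Given the action, a loss takes at most $d+1$ values. Hence at most $(d^2(d+1))^B$ transcripts occur as $j$ ranges over $[M]$.

Call $j$ *found* if, in its own transcript, the learner plays an action with $|\langle a_t,v_j\rangle|>\mu$. A transcript contains at most $B$ nonzero plays. By Lemma 2, the number of found indices is at most
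$$Bd\,(d^2(d+1))^B\le d^{6B}.$$
If $B\le m$, this is at most $M/4$.

Now condition on round $t$ being active. The expected number of other active contexts is at most $q(n+T)$, so Markov's inequality gives $B\le m$ with probability at least $3/4$. Therefore $J$ is not found with conditional probability at least $1/2$.

The best policy plays $v_J$ in active rounds. The regret in such a round is $1-\langle a_t,v_J\rangle$. This is always nonnegative, and it is at least $1/2$ when $J$ is not found. Each round therefore contributes at least $q/4$ in expectation. $\square$

Rare active contexts turn this into a separation at arbitrarily long horizons in a fixed dimension.

**Corollary 5.** For all sufficiently large $d$ and all $T\ge\sqrt d$, every simulator-free learner has $\mathrm{Reg}\ge\sqrt d/4$ on some $D$ with $R_T(D)\le Cd^{1/4}\sqrt{\ln d}$.

*Proof.* Take $q=\sqrt d/T$. Then $m\le5\sqrt d$ and $\mu\le Cd^{-1/4}\sqrt{\ln d}$. Apply Lemma 3 and Theorem 4. $\square$

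## 4 Exponential Weights on a Learned Subspace

Algorithm 1 matches this lower bound. In each epoch, it selects a subspace from past contexts and forms a net of linear policies in that subspace. It then treats their estimated mean actions as the arms of a linear bandit. It needs no information about $D$.

> **Algorithm 1.** Play arbitrarily in rounds 1 and 2. For $\tau=2,4,8,\dots$ with $\tau<T$:
>
> 1. Split off two disjoint batches of $N=\lfloor(n+\tau)/2\rfloor$ contexts from those seen so far, in order of arrival. Let $\hat D$ be the empirical distribution of the first batch.
> 2. Let $\hat V$ minimize $\dim V/\sqrt\tau+\rho_{\hat D}(V)$, and set $\kappa=\dim\hat V+1$. Let $\Phi$ be a $(1/\tau)$-net of $\mathbb B\cap\hat V$ with $|\Phi|\le(3\tau)^{\kappa-1}$.
> 3. For $\phi\in\Phi$, let $z_\phi$ be the average of $\pi_\phi(\mathcal A)$ over the second batch. Fix any $\phi_0\in\Phi$ and set $r=1/\tau+\max_\phi\|P_{\hat V^\perp}(z_\phi-z_{\phi_0})\|$.
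> 4. Set $\delta=4\sqrt{\kappa\ln(3\tau)/\tau}$, $\ \beta=r^2/\kappa$, $\ \zeta=\sqrt\beta+\delta$, $\ \eta=1/\sqrt\tau$ and $\gamma=4\kappa\eta$. If $\gamma>1/2$ or $\zeta>1$, play arbitrarily throughout this epoch.
> 5. For a distribution $p$ on $\Phi$, write $\Sigma(p)=\sum_\phi p_\phi z_\phi z_\phi^\top$. Let $\nu$ maximize $\ln\det(\Sigma(\nu)+\beta I)$.
> 6. For $t=\tau+1,\dots,\min\{2\tau,T\}$:
>    - Set $Q_{t,\phi}\propto\exp\big(-\eta\sum_{i=\tau+1}^{t-1}(\hat\ell_{i,\phi}-b_{i,\phi})\big)$ and $p_t=(1-\gamma)Q_t+\gamma\nu$.
>    - Draw $\phi_t\sim p_t$, play $\pi_{\phi_t}(\mathcal A_t)$, and observe $\ell_t$.
>    - With $S_t=\Sigma(p_t)+\beta I$, set $\hat\ell_{t,\phi}=z_\phi^\top S_t^{-1}z_{\phi_t}\ell_t$ and $b_{t,\phi}=\zeta\|z_\phi\|_{S_t^{-1}}$.

### 4.1 The estimation of the subspace

To choose $\hat V$ well, it is enough to know $\|\cdot\|_D$ up to a constant factor and a small additive error. The next lemma bounds this error by the Gaussian width. Its proof is in Appendix B.

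**Lemma 6.** Let $\hat D$ be the empirical distribution of $N$ samples from $D$, and define
$$\Xi=\sup_{y\in\mathbb B}\max\big\{\|y\|_D-3\|y\|_{\hat D},\ \|y\|_{\hat D}-3\|y\|_D\big\}.$$
For every subspace $V$ of dimension $k$,
$$\mathbb E\,\Xi\le C\Big(\frac{(k+1)\ln(3N)}N+\Big(\frac{G_D(V)^2}N\Big)^{1/3}\Big).$$

### 4.2 The loss estimator and the bonus

Projecting the arms onto $\hat V$ would give a misspecified linear bandit, whose usual guarantee multiplies the error by $\sqrt\kappa$. Algorithm 1 keeps the full vectors $z_\phi$. Its ridge parameter makes their effective dimension at most $2\kappa$, and the bias caused by the ridge costs only $O(\sqrt{\beta\kappa})=O(r)$ per round. Appendix C proves the resulting bound.

**Lemma 7.** Against any fixed policy, the expected regret in epoch $\tau$ is at most
$$C\ln(3\tau)\ \mathbb E\big[\kappa\sqrt\tau+\tau\rho_D(\hat V)\big].$$

### 4.3 Overall regret analysis

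**Theorem 8.** For every $D$ and every subspace $V$ of dimension $k$, Algorithm 1 ensures
$$\mathrm{Reg}\le C\ln(3T)\Big[(k+1)\sqrt T+\rho_D(V)\,T+T\Big(\frac{G_D(V)^2}{n+T}\Big)^{1/3}\Big].$$

*Proof.* The definitions of $\Xi$ and $\hat V$ give
$$\frac{\dim\hat V}{\sqrt\tau}+\rho_D(\hat V)\le3\Big(\frac k{\sqrt\tau}+\rho_{\hat D}(V)\Big)+\Xi\le\frac{3k}{\sqrt\tau}+9\rho_D(V)+4\Xi .$$
We have $N\ge(n+\tau)/3$ and $\ln(3N)/N\le C/\sqrt\tau$. Lemmas 6 and 7 therefore bound the regret in epoch $\tau$ by the claimed expression with $\tau$ in place of $T$. Finally,
$$\frac{\tau}{(n+\tau)^{1/3}}\le\tau^{2/3}\Big(\frac T{n+T}\Big)^{1/3},$$
so all three terms sum geometrically over the epochs. $\square$

Since $G_D(V)\le\sqrt d\,\rho_D(V)$, the AM-GM inequality also gives
$$\mathrm{Reg}\le C\ln(3T)\min_k\Big[(k+1)\sqrt T+w_k(D)\,T+\frac{dT}{n+T}\Big].\tag{1}$$
The last term is at most $d$ without a simulator. It is absorbed by the first term once $n\ge d\sqrt T$.

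If every context has at most $K$ actions, then $G_D(V)\le2\sqrt{2\ln K}$. In that case the last term in the brackets of Theorem 8 is $O(T^{2/3}\ln^{1/3}K)$.

### 4.4 Matching rates

**Theorem 9.** Let $1\le k\le d$ and $\rho\in[0,1]$. Over the distributions in dimension $d$ with $w_k(D)\le\rho$, the minimax regret of $n$-sample learners lies between $c\Lambda/\ln(2d)$ and $C\Lambda\ln(3T)$, where
$$\Lambda=\min\Big\{T,\ d\sqrt T,\ k\sqrt T+\rho T+T\Big(\frac{\rho^2d}{n+T}\Big)^{1/3}\Big\}.$$

*Proof.* For the upper bound, apply Theorem 8 to a subspace attaining $w_k(D)$ and to $V=\mathbb R^d$. Also use $\mathrm{Reg}\le2T$.

For the lower bound, put $N=n+T$ and $q_*=\min\{1,(\rho^2d/N)^{1/3}\}$. Then
$$\Lambda\le\min\{T,k\sqrt T\}+\min\{\rho T,d\sqrt T\}+\min\{q_*T,d\sqrt T\}.$$
Lemma 15 gives lower bounds of the order of the first two terms. Use a cube of dimension $k$ and radius $1$ for the first, and a cube of dimension $d$ and radius $\rho/2$ for the second.

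If $d=1$ or $q_*\le\rho$, the third term is at most one of the first two. Otherwise let $q=q_*/(2500\ln d)$. If $qN<1$, the third term is at most $2500\ln d$ times the first.

In the remaining case, $m=\lfloor4qN\rfloor+1\le5qN$, and so
$$\mu^2\le\frac{605\,qN\ln d}d\le\frac{q_*N}{4d}\le\frac{\rho^2}{4q_*^2}.$$
Hence $\mu\le1/2$ and $4q\mu\le\rho$. By Lemma 3, every $D_j$ is in the class. Theorem 4 gives regret at least $q_*T/(10^4\ln d)$. $\square$

For example, take $k=1$ and $\rho=T^{-1/2}$. Up to logarithmic factors, the regret is $\sqrt T$ with a simulator and $\sqrt T+\min\{T,(dT)^{1/3}\}$ without one.

**Theorem 10.** Fix $s>0$. Let $\mathcal W_s$ be the class of distributions, in all dimensions, with $w_k(D)\le k^{-s}$ for all $k\ge1$.

1. We have $\sup_{D\in\mathcal W_s}R_T(D)=\widetilde\Theta\big(T^{\frac{s+2}{2s+2}}\big)$. Algorithm 1 attains this rate with $n\ge d\sqrt T$.
2. If $s>1/2$, Algorithm 1 attains this rate with $n=0$.
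3. If $s<1/2$, then for all $T$ and $n$ there is a dimension in which every $n$-sample learner has $\mathrm{Reg}\ge T/4$ on some $D\in\mathcal W_s$.

*Proof.* Let $k=\lceil T^{1/(2s+2)}\rceil$. The upper bound in part 1 follows from (1), since a learner who knows $D$ can generate its own samples. For the lower bound, apply Lemma 15 to the cube of dimension $k$ and radius $k^{-s}/2$. This fixed action set belongs to $\mathcal W_s$.

For part 2, let $V_i$ attain $w_{2^ik}(D)$, taking $V_i=\mathbb R^d$ once $2^ik\ge d$. Put $U_i=V_0+\dots+V_i$. Then $V_0^\perp$ is the orthogonal sum of the spaces $U_i\cap U_{i-1}^\perp$ for $i\ge1$. The $i$-th space has dimension at most $2^ik$ and is orthogonal to $V_{i-1}$. Thus
$$G_D(V_0)\le\sum_{i\ge1}\sqrt{2^ik}\,(2^{i-1}k)^{-s}=O(k^{1/2-s}).$$
By AM-GM, $(G_D(V_0)^2/T)^{1/3}=O(k^{-s}+k/T)$. Apply Theorem 8 to $V_0$.

For part 3, take $q=1$ and $m=4(n+T)+1$. For large $d$, we have $4\mu\le d^{-s}$. Lemma 3 and $w_d(D_j)=0$ then give $D_j\in\mathcal W_s$. Apply Theorem 4. $\square$

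## 5 The Threshold at $T^{3/4}$

We now drop all geometric assumptions. For $\alpha\in[1/2,1)$, let $\mathcal R_\alpha$ be the class of distributions, in all dimensions, with $R_H(D)\le H^\alpha$ for every integer $H\ge1$. We will derive the geometry needed by Theorem 8 from the existence of good learners.

Fix $D\in\mathcal R_\alpha$. For each $H$, fix a learner for $D$ whose regret at horizon $H$ is at most $2H^\alpha$. For $y\in\mathbb B$, let $\mathbb P_y$ be the law of its transcript, including its random seed, when $y_t=y/2$ and $\ell_t\in\{\pm1\}$.

The seed and the first $t-1$ rounds determine the policy used in round $t$. Call its mean action $x_t\in\Omega$. Writing $\mathrm{gap}_y(x)=\max_{u\in\Omega}\langle x-u,y\rangle$, we have
$$\frac1H\sum_{t=1}^H\mathbb E_y\,\mathrm{gap}_y(x_t)\le\epsilon_H:=4H^{\alpha-1}\qquad\text{for all }y\in\mathbb B.\tag{2}$$
We also use the $\chi^2$ bound for two $\{\pm1\}$-valued distributions with means $\theta,\theta'\in[-\frac12,\frac12]$:
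$$\mathrm{KL}\le\frac{(\theta-\theta')^2}{1-\theta'^2}\le\frac43(\theta-\theta')^2.\tag{3}$$

### 5.1 The number of important directions

**Lemma 11.** For every $H$, we have $w_{3H}(D)\le4\epsilon_H$.

*Proof.* Let $\Gamma=\mathbb E_0\sum_{t\le H}a_ta_t^\top$. Let $V$ be the span of its eigenvectors with eigenvalue above $1/3$. Since $\operatorname{Tr}\Gamma\le H$, we have $\dim V\le3H$.

Take $y\in\mathbb B\cap V^\perp$. The chain rule and (3) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm y})\le y^\top\Gamma y/3\le1/9$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_y,\mathbb P_{-y})\le1/2$.

On $\Omega$, the functions $\mathrm{gap}_y$ and $\mathrm{gap}_{-y}$ are nonnegative and sum to $\|y\|_D$. Therefore
$$\mathbb E_y\,\mathrm{gap}_y(x_t)+\mathbb E_{-y}\,\mathrm{gap}_{-y}(x_t)\ge\tfrac12\|y\|_D.$$
Average over $t$ and use (2). $\square$

### 5.2 The information in the feedback

Each round reveals at most one bit. The next lemma improves the total from order $H$ to $\sqrt H$, and this square root determines the threshold.

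**Lemma 12.** Let $y$ be drawn from any finitely supported distribution on $\mathbb B$. The mutual information between $y$ and a transcript drawn from $\mathbb P_y$ is at most $\sqrt H$.

*Proof.* Let $\mathcal G_t$ contain the seed, the first $t-1$ rounds, $\mathcal A_t$ and $a_t$. Let $\bar y_t$ be the posterior mean of $y$ after round $t$, and let $\sigma_t^2=\operatorname{Var}(\langle a_t,y\rangle\mid\mathcal G_t)$.

Given the past, $\mathcal A_t$ and $a_t$ carry no information about $y$. By the chain rule and (3), the mutual information is at most $\frac13\sum_t\mathbb E\sigma_t^2$. Moreover,
$$\operatorname{Cov}\big(\langle a_t,\bar y_t-\bar y_{t-1}\rangle,\ell_t\mid\mathcal G_t\big)=\operatorname{Cov}\big(\langle a_t,y\rangle,\ell_t\mid\mathcal G_t\big)=\sigma_t^2/2 .$$
Since $\|a_t\|\le1$ and $|\ell_t|=1$, Cauchy-Schwarz gives
$$\mathbb E\big[\|\bar y_t-\bar y_{t-1}\|^2\mid\mathcal G_t\big]\ge\sigma_t^4/4.$$
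The posterior means form a martingale in $\mathbb B$, so their expected squared increments sum to at most $1$. Thus $\sum_t\mathbb E\sigma_t^4\le4$. Cauchy-Schwarz now gives $\sum_t\mathbb E\sigma_t^2\le2\sqrt H$. $\square$

### 5.3 The Gaussian width

**Lemma 13.** If $\alpha<3/4$, then for every subspace $V$,
$$G_D(V)\le C\sum_{i\ge0}2^{i(\alpha-3/4)}<\infty.$$

*Proof.* We first find, for each $H$, a finite set $X_H\subset\Omega$ with
$$\ln|X_H|\le C\sqrt H\qquad\text{and}\qquad\Omega\subset\operatorname{conv}(X_H)+8\epsilon_H\mathbb B.\tag{4}$$

Let $Y$ be a Euclidean $\epsilon_H$-net of the unit ball of the subspace from Lemma 11. We may take $|Y|\le(1+2/\epsilon_H)^{3H}\le(2H)^{3H}$. Every $y\in\mathbb B$ has some $y'\in Y$ with $\|y-y'\|_D\le6\epsilon_H$.

Say that $x\in\Omega$ *serves* $y$ if $\mathrm{gap}_y(x)\le2\epsilon_H$. Take a nonempty $Y'\subset Y$, and let $p$ be the largest fraction of $Y'$ served by a single point.

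Draw $y$ uniformly from $Y'$ and $t$ uniformly from $[H]$. By (2) and Markov's inequality, $x_t$ serves $y$ with probability at least $1/2$. Under the product of the marginal laws of $x_t$ and $y$, that probability is at most $p$. Data processing and Lemma 12 give
$$\sqrt H\ge\tfrac12\ln(1/p)-\ln2,\qquad\text{so}\qquad p\ge\tfrac14e^{-2\sqrt H}.$$

Repeatedly choose the point that serves the most remaining elements of $Y$. After at most $1+4e^{2\sqrt H}\ln|Y|$ choices, all of $Y$ is served. Let $X_H$ be the chosen set.

Since $\mathrm{gap}_y(x)\le\mathrm{gap}_{y'}(x)+\|y-y'\|_D$, every $y\in\mathbb B$ has a point of $X_H$ with gap at most $8\epsilon_H$. The separation theorem turns this into the inclusion in (4).

Now write $W(X)=\mathbb E\sup_{x\in X}\langle x,g\rangle$. By (4), each point of $X_{2H}$ is a point of $\operatorname{conv}(X_H)$ plus a residual of norm at most $8\epsilon_H$. There are at most $|X_{2H}|$ residuals, so the Gaussian maximal inequality gives
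$$W(X_{2H})\le W(X_H)+8\epsilon_H\sqrt{2\ln|X_{2H}|}\le W(X_H)+CH^{\alpha-3/4}.$$
Also $W(X_1)\le C$ and $W(\Omega)\le W(X_H)+8\epsilon_H\sqrt d$. Sum over $H=2^i$ and let $i\to\infty$, so that the term containing $d$ vanishes. This bounds $W(\Omega)$ by the stated series.

Finally, Jensen's inequality gives $G_D(V)\le\mathbb E\|g\|_D=2W(\Omega)$. $\square$

### 5.4 The main theorem

**Theorem 14.** Fix $\alpha\in[1/2,1)$.

1. With $n\ge d\sqrt T$, Algorithm 1 has regret $\widetilde O\big(T^{\frac{3-\alpha}{4-2\alpha}}\big)$ on every $D\in\mathcal R_\alpha$.
2. If $\alpha<3/4$, the same bound holds with $n=0$. In particular, the regret is $\widetilde O(T^{9/10})$.
3. If $\alpha>3/4$, then for all $T$ and $n$ there is a dimension $d\le\mathrm{poly}(n+T)$ in which every $n$-sample learner has $\mathrm{Reg}\ge T/256$ on some $D\in\mathcal R_\alpha$. This holds with a fixed loss vector and noiseless feedback.

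*Proof.* Let $H=\lceil T^{1/(4-2\alpha)}\rceil$ and $k=3H$. By Lemma 11,
$$k\sqrt T+w_k(D)\,T=O\big(T^{\frac{3-\alpha}{4-2\alpha}}\big).$$
Part 1 follows from (1). Part 2 follows from Theorem 8, because Lemma 13 bounds the last term in its brackets by $O(T^{2/3})$.

For part 3, take $q=1/64$ and $m=\lfloor4q(n+T)\rfloor+1$. Since $\ln(3M)\le10m\ln d$, Lemma 3 gives, at every horizon $H$,
$$\begin{aligned}R_H(D_j)&\le\tfrac12\sqrt H+C\sqrt{m\ln d}\ \min\big\{H/\sqrt d,\ \sqrt{dH}\big\}\\&\le\Big(\tfrac12+C\sqrt{m\ln d}\ d^{\frac32-2\alpha}\Big)H^\alpha .\end{aligned}$$
The second line bounds the minimum by the geometric mean with weights $2\alpha-1$ and $2-2\alpha$.

The exponent of $d$ is negative. Hence some $d$ polynomial in $m$ makes the last factor in parentheses at most $1$ and also makes $\mu\le1/2$. Then every $D_j$ belongs to $\mathcal R_\alpha$, and Theorem 4 applies. $\square$

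## 6 Conclusions

The simulator-free guarantees of Liu et al. (2023) cannot be strengthened to match, on each distribution, a learner who knows that distribution. Dimension-free regret survives the loss of the simulator below the exponent $3/4$ and fails above it. For distributions that are nearly low-dimensional, we found the effect of any number of simulator calls up to logarithmic factors.

We have not settled the boundary cases $\alpha=3/4$ and $s=1/2$. We also do not know whether the exponent in Theorem 14(2) can be lowered to $\alpha$.

## Appendix A. Auxiliary Lemmas

**Exponential weights** (see Lattimore and Szepesvári, 2020). Let $f_t\in\mathbb R^K$ satisfy $\eta f_{t,i}\ge-1$, and let $Q_{t,i}\propto\exp(-\eta\sum_{t'<t}f_{t',i})$. For every $i^*$,
$$\sum_t\big(\langle Q_t,f_t\rangle-f_{t,i^*}\big)\le\frac{\ln K}\eta+\eta\sum_t\sum_iQ_{t,i}f_{t,i}^2.\tag{5}$$

**Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $|\cdot|$ be a norm on a finite-dimensional Euclidean space, and let $\epsilon>0$. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|g|)^2/\epsilon^2)$ balls of $|\cdot|$-radius $\epsilon$. This extends to seminorms by adding a vanishing multiple of the Euclidean norm.

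The next lemma is the standard hypercube bound (Lattimore and Szepesvári, 2020, Chapter 24), with the scaling that we need.

**Lemma 15.** Let $r\in[0,1]$, and let $D$ always return the cube $\{\pm r/\sqrt k\}^k$, padded with zeros if needed. Then $w_0(D)\le2r$, $w_k(D)=0$, and
$$R_T(D)\ge\tfrac18\min\{rT,k\sqrt T\}.$$

*Proof.* The width bounds are immediate, and we may assume $r>0$. Let $\Delta=\min\{1/2,\ k/(4r\sqrt T)\}$. Use $y_t=\Delta\sigma/\sqrt k$ for a uniform $\sigma\in\{\pm1\}^k$, with losses in $\{\pm1\}$.

Flipping one sign changes every mean loss by $2r\Delta/k$. By (3), the two transcript laws have KL divergence at most $1/3$, and hence total variation distance below $1/2$. In each round, each coordinate of the action is therefore wrong with probability at least $1/4$. Each wrong coordinate costs $2r\Delta/k$, so the regret is at least $r\Delta T/2$. $\square$

## Appendix B. Concentration Inequalities

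### B.1 Proof of Lemma 2

Draw the $v_i$ independently and uniformly. Fix $d$ distinct indices, signs $\sigma_i$, and a unit vector $z$. The quantity $\langle z,\sum_i\sigma_iv_i\rangle$ is a Rademacher sum whose squared coefficients add up to $1$. It exceeds $\mu d/2$ with probability at most
$$e^{-\mu^2d^2/8}\le(20M)^{-d},$$
where we used $\ln(20M)\le13m\ln d$.

Take a union bound over at most $(2M)^d$ signed index sets and a $\frac12$-net of the sphere of size at most $5^d$. With positive probability, all these signed sums have norm at most $\mu d$.

If $d$ indices satisfied $|\langle v_i,y\rangle|>\mu$ for one $y\in\mathbb B$, the corresponding signed sum would have norm greater than $\mu d$. $\square$

### B.2 Proof of Lemma 6

Let $\mathcal A_1,\dots,\mathcal A_N$ be the sample. Let $\mathcal A'_1,\dots,\mathcal A'_N$ be an independent copy, with empirical distribution $\hat D'$. Each of the two differences in $\Xi$ has a nonnegative supremum. Jensen's inequality and symmetry give
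$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{y\in\mathbb B}\big(\|y\|_{\hat D'}-3\|y\|_{\hat D}\big).$$

Define $f_i(y)=\frac12\max_{a,a'\in\mathcal A_i}\langle a-a',y\rangle$, and define $f_i'$ in the same way from $\mathcal A_i'$. These are seminorms with values in $[0,1]$ on $\mathbb B$. Swapping each pair of contexts independently shows that $\mathbb E\,\Xi\le\frac4N\mathbb E\sup_{y\in\mathbb B}Z(y)$, where
$$Z(y)=\sum_{i=1}^N\Big[2\sigma_i\big(f_i'(y)-f_i(y)\big)-\big(f_i'(y)+f_i(y)\big)\Big]$$
and the $\sigma_i$ are independent uniform signs.

Condition on the $2N$ contexts, and let $\tilde D$ be their empirical distribution. For fixed $y\in\mathbb B$, we have $(f_i'-f_i)^2\le f_i'+f_i$, so $\mathbb E_\sigma e^{Z(y)/2}\le1$. The triangle inequality gives
$$|Z(y)-Z(y')|\le3N\|y-y'\|_{\tilde D}.$$
Therefore, if $Y\subset\mathbb B$ covers $\mathbb B$ to radius $\lambda$ in $\|\cdot\|_{\tilde D}$, then
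$$\frac1N\,\mathbb E_\sigma\sup_{y\in\mathbb B}Z(y)\le3\lambda+\frac{2\ln|Y|}N.$$

Cover $\mathbb B\cap V$ to Euclidean radius $1/N$. Cover $\mathbb B\cap V^\perp$ to $\|\cdot\|_{\tilde D}$-radius $\epsilon$ by the dual Sudakov inequality. The sums of the centers give a cover of $\mathbb B$, and moving these centers into $\mathbb B$ at most doubles its radius. We obtain
$$\lambda=4/N+2\epsilon,\qquad \ln|Y|\le k\ln(3N)+C\,G_{\tilde D}(V)^2/\epsilon^2 .$$

Choose $\epsilon=1/N+(G_{\tilde D}(V)^2/N)^{1/3}$ and average over the contexts. Since $\mathbb E\,G_{\tilde D}(V)=G_D(V)$, Jensen's inequality gives $\mathbb E\,G_{\tilde D}(V)^{2/3}\le G_D(V)^{2/3}$. This proves the lemma. $\square$

## Appendix C. Regret Analysis

We prove Lemma 7. Write $x_\phi=x(\pi_\phi)$, and let $u\in\Omega$ be the mean action of the comparator. Sums over $t$ range over the epoch.

### C.1 Bounding the estimation error

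Given the first batch, each $z_\phi$ is an average of $N\ge\tau/2$ independent vectors in $\mathbb B$ with mean $x_\phi$. Thus $\mathbb E\|z_\phi-x_\phi\|\le N^{-1/2}$. McDiarmid's inequality gives
$$\Pr\big(\|z_\phi-x_\phi\|>N^{-1/2}+\lambda\big)\le e^{-N\lambda^2/2}.$$
Since $\ln(\tau|\Phi|)\le\kappa\ln(3\tau)$, a union bound shows that, with probability at least $1-1/\tau$,
$$\max_\phi\|z_\phi-x_\phi\|\le\delta,\qquad\text{and hence}\qquad r\le1/\tau+\rho_D(\hat V)+2\delta.\tag{6}$$
The failure event adds at most $2$ to the expected regret.

From now on, condition on a history before the epoch for which (6) holds. Set $\Lambda_\tau=\kappa\sqrt\tau\ln(3\tau)+\tau\rho_D(\hat V)$. Then
$$\gamma\tau\le4\Lambda_\tau,\qquad \zeta\sqrt\kappa\,\tau=(r+\delta\sqrt\kappa)\,\tau\le C\Lambda_\tau.\tag{7}$$
It suffices to bound the conditional regret by $C\Lambda_\tau$. If $\gamma>1/2$ or $\zeta>1$, this follows from (7) and the trivial bound $2\tau$. We assume otherwise.

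### C.2 Bounding the approximation error

Let $\theta=\frac1\tau\mathbb E\sum_ty_t\in\mathbb B$. Choose $\phi^*\in\Phi$ within distance $1/\tau$ of $P_{\hat V}\theta$. Under our conditioning, $\phi^*$ is fixed, even if the adversary is adaptive.

Since $\langle x_{\phi^*}-u,\phi^*\rangle\le0$, we have
$$\mathbb E\sum_t\langle x_{\phi^*}-u,y_t\rangle\le\tau\|\theta-\phi^*\|_D\le2+\tau\rho_D(\hat V).\tag{8}$$

### C.3 Bounding the bias and the stability

Every $z_\phi$ is within distance $r$ of $\hat V+\operatorname{span}(z_{\phi_0})$, which has dimension at most $\kappa$. For any $p$, the eigenvalues of $\Sigma(p)$ beyond the largest $\kappa$ therefore sum to at most $r^2$. Hence
$$\sum_\phi p_\phi\|z_\phi\|^2_{(\Sigma(p)+\beta I)^{-1}}\le\kappa+r^2/\beta=2\kappa.\tag{9}$$

First-order optimality of $\nu$, together with (9), gives $\|z_\phi\|^2_{(\Sigma(\nu)+\beta I)^{-1}}\le2\kappa$ for every $\phi$. Since $S_t\succeq\gamma(\Sigma(\nu)+\beta I)$ and $\zeta\le1$, both $|\hat\ell_{t,\phi}|$ and $b_{t,\phi}$ are at most $2\kappa/\gamma$. Thus $\eta|\hat\ell_{t,\phi}-b_{t,\phi}|\le1$.

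Let $\mathbb E_t$ condition on the past and on $y_t$. Then $\mathbb E_t[\ell_t\mid\phi_t=\psi]=\langle z_\psi,y_t\rangle+c_\psi$, where $|c_\psi|\le\delta$ by (6). Consequently,
$$\mathbb E_t\hat\ell_{t,\phi}-\langle z_\phi,y_t\rangle=z_\phi^\top S_t^{-1}\Big(-\beta y_t+\sum_\psi p_{t,\psi}c_\psi z_\psi\Big).$$

We have $\|\beta y_t\|_{S_t^{-1}}\le\sqrt\beta$. For every vector $v$, Cauchy-Schwarz gives $\sum_\psi p_{t,\psi}c_\psi\langle z_\psi,v\rangle\le\delta\|v\|_{S_t}$. The sum in parentheses therefore has $S_t^{-1}$-norm at most $\delta$, and
$$\big|\mathbb E_t\hat\ell_{t,\phi}-\langle z_\phi,y_t\rangle\big|\le b_{t,\phi}.\tag{10}$$

Finally, $Q_t\le2p_t$ and $\mathbb E_t\hat\ell_{t,\phi}^2\le\|z_\phi\|_{S_t^{-1}}^2$. With (9), these give
$$\mathbb E_t\sum_\phi Q_{t,\phi}(\hat\ell_{t,\phi}-b_{t,\phi})^2\le16\kappa,\qquad\langle Q_t,b_t\rangle\le2\zeta\sqrt\kappa.\tag{11}$$

### C.4 Finishing up

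Replacing $p_t$ by $Q_t$ and $x_\phi$ by $z_\phi$ costs at most $2(\gamma+\delta)$ per round. By (10), then (5) and (11),
$$\begin{aligned}\mathbb E\sum_t\langle a_t-x_{\phi^*},y_t\rangle&\le2(\gamma+\delta)\tau+\mathbb E\sum_t\Big[\langle Q_t,\hat\ell_t-b_t\rangle-(\hat\ell_{t,\phi^*}-b_{t,\phi^*})+2\langle Q_t,b_t\rangle\Big]\\&\le2(\gamma+\delta)\tau+\frac{\ln|\Phi|}\eta+16\eta\kappa\tau+4\zeta\sqrt\kappa\,\tau .\end{aligned}$$
By (7) and the choice of $\eta$, this is at most $C\Lambda_\tau$. Adding (8) and averaging over the history proves Lemma 7. $\square$

## Appendix D. Analysis for a Known Distribution

We prove Lemma 3.

**The width.** Take $y\in\mathbb B$ orthogonal to $v_j$. Fewer than $d$ indices have $|\langle v_i,y\rangle|>\mu$. None of them is $j$, so each enters an active context with probability $d^{-2}$. Also $\mathbb E|\langle e_I,y\rangle|\le d^{-1/2}$. Hence
$$\|y\|_{D_j}\le2q\big(\mu+d^{-1}+d^{-1/2}\big)\le4q\mu.$$

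**The first regret bound.** In active rounds, run EXP3 on the two actions $\pm v_j$, with losses $(1+\ell_t)/2$ and $\eta=1/\sqrt{qH}$. For nonnegative losses, the last term of (5) may be halved. The expected number of active rounds is $qH$, so the regret against either of the two policies is at most
$$2\big(\ln2/\eta+\eta qH\big)\le4\sqrt{qH}.$$

Write $\theta=\frac1H\mathbb E\sum_ty_t=\lambda v_j+\theta^\perp$, with $\theta^\perp$ orthogonal to $v_j$. One of the two policies is optimal for $\lambda v_j$. Its regret against any policy is at most $H\|\theta^\perp\|_{D_j}\le4q\mu H$.

**The second regret bound.** We use the ghost-sample analysis of Neu and Olkhovskaya (2020). Set $\gamma=\sqrt{d\ln(3M)/(qH)}$ and $\eta=\gamma q/d$. We may assume $\gamma\le1/2$, since otherwise the claimed bound exceeds $2H$.

On an active context $\mathcal A$, play $e_I$ with probability $\gamma$. Otherwise sample from
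$$Q_t^{\mathcal A}(a)\propto\exp\Big(-\eta\sum_{t'<t}\langle a,\hat y_{t'}\rangle\Big),\qquad\text{where }\ \hat y_t=\Gamma_t^{-1}a_t\ell_t,\quad\Gamma_t=\mathbb E_t[a_ta_t^\top].$$
The matrix $\Gamma_t$ can be computed from $D_j$, and $\Gamma_t\succeq(\gamma q/d)I$. Thus $\hat y_t$ is unbiased, and $\eta|\langle a,\hat y_t\rangle|\le1$ for all $a\in\mathbb B$.

Apply (5) to an independent context $\mathcal A_0\sim D_j$, which has at most $3M$ actions. The expected second moment in round $t$ is at most
$$\mathbb E\sum_{a\in\mathcal A_0}Q_t^{\mathcal A_0}(a)\,\|a\|^2_{\Gamma_t^{-1}}\le\frac d{1-\gamma}\le2d.$$
Given the past and $y_t$, the contexts $\mathcal A_0$ and $\mathcal A_t$ have the same law. The regret is therefore at most
$$2\gamma H+\frac{\ln(3M)}\eta+2\eta dH\le5\sqrt{dH\ln(3M)/q}.\qquad\square$$
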